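# Convergence Rates of the Points Generated by Output-Space Branch and Bound for Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a sum of $p$ linear fractions in $n$ variables over a polyhedron on which the numerators are nonnegative, the denominators are positive, and both are bounded. Huang, Gao, Zhang, and Liu showed that the accumulation points of their branch-and-bound algorithm are globally optimal. We prove a rate for the distance to the optimal set, governed by an exponent $\theta\le\binom{2p-2}{p-1}+1$, without assuming uniqueness or nondegeneracy. With one more linear program per iteration and zero tolerance, the algorithm either stops at a global solution or generates a sequence that converges as a whole to one. The objective error of this sequence is $o(1/k)$ for every $p$, and convergence is linear for $p\le2$. The constants depend on the instance. We also construct instances showing that, for $p\ge2$, the worst-case exponent is $(2p/\kappa)^{\Theta(\kappa)}$, where $\kappa=\min\{n,p-1\}$. For $n\ge p-1$ it lies between $2^{(p-1)/3}$ and $4^{p-1}$.

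## 1. Introduction

The subject of this paper is the linear fractional program

$$
(\mathrm{LFP})\qquad \min\ f(x)=\sum_{i=1}^p\frac{g_i(x)}{h_i(x)}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\},
$$

where $g_i,h_i$ are affine and $X\neq\varnothing$. As in [1], we assume $g_i\ge0$ and $h_i>0$ on $X$. We also assume that these functions are bounded on $X$, which [1] needs to form its initial rectangle. The set $X$ itself may be unbounded. We write $f^*$ for the optimal value, $X^*$ for the optimal set, and $e(x)=f(x)-f^*$.

Applications of (LFP) are surveyed in [2]. Charnes and Cooper [3] reduced the case $p=1$ to linear programming, while Matsui [4] proved NP-hardness for $p=2$. Branch-and-bound methods in an output space were developed by Jiao and Liu [5], Huang et al. [1], and Jiao and Shang [6], among others. Luo et al. [7] combined branching with a local method based on linear programs. For fixed $p$, approximation schemes were given by Depetrini and Locatelli [8] and by Mittal and Schulz [9]. The guarantees that we know of in this literature are of two kinds. One is the optimality of accumulation points, which is the main theorem of [1] (Theorem 3 there). The other bounds the work needed for objective accuracy $\varepsilon$ by a power of $1/\varepsilon$ that grows linearly with $p$. Neither says how far the computed point is from a solution.

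Such distances are controlled by Łojasiewicz inequalities. Gwoździewicz [10] and Kollár [11] gave explicit exponents at isolated zeros of polynomials, and D'Acunto and Kurdyka [12] treated arbitrary critical points. Li, Mordukhovich, and Phạm [13] and Basu and Mohammad-Nezhad [14] obtained error bounds for polynomial systems. For example, [14] gives the exponent $(8d)^{2(j+7)}$ for a finite solution set described by polynomials of degree $d$ in $j$ variables. Applied to a quadratic description of (LFP) in the output space, this is exponential in $p$ with a very large base. These results do not show whether linear fractions can actually force large exponents. Łojasiewicz inequalities also give convergence of descent methods [15, 16], including methods for sums of ratios [17], but the limit is in general only a stationary point.

We determine the order of the logarithm of the worst-case exponent for (LFP) and use the upper bound to strengthen [1, Theorem 3]. Put $\kappa=\min\{n,p-1\}$ and

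$$
\theta=2\quad(p\le2),\qquad \theta=\binom{2p-2}{\kappa}+1\quad(p\ge3). \tag{1}
$$

Our results are the following.

1. Every feasible point satisfies $\operatorname{dist}(x,X^*)\le C\,e(x)^{1/\theta}$. At zero tolerance, the incumbent of the algorithm of [1] is therefore within $O(k^{-1/(p\theta)})$ of $X^*$ after $k$ iterations (Theorems 1 and 2).
2. With one additional linear program per iteration, an infinite run produces a sequence converging to a single global solution. For $p\ge3$ its distance to the limit is $O(k^{-1/(\theta-2)})$ and its objective error is $O(k^{-\theta/(\theta-2)})$. For $p\le2$ both decay geometrically (Theorem 2).
3. For $p\ge2$, the error bound fails on some instance if $\theta$ is replaced by anything smaller than an explicit number $\ell\ge\max\{2^{\kappa/3},(p/(26\kappa))^{\kappa/2}\}$. When $\ell>2$, the same holds for the rates in item 2, taken in the worst case over starting points (Theorem 3).

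All constants depend on the instance. We do not claim a faster way to certify optimality.

Section 2 passes to the output space and proves the error bound. Section 3 states the algorithm and proves its convergence. Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2. Equivalent Problem and Error Bound for Problem (LFP)

The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants that depend only on the instance and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$.

Let $T(x)=(g(x),h(x))\in\mathbb R^{2p}$. Problem (LFP) is equivalent to

$$
(\mathrm{EP})\qquad \min\ \varphi(y,z)=\sum_{i=1}^p\frac{y_i}{z_i}\quad\text{s.t.}\quad (y,z)\in T(X).
$$

The image of each face of $X$ is a polytope on which $z>0$. Hence $X^*\ne\varnothing$, the function $e$ is bounded on $X$, and there is a constant $K$ with

$$
|f(x')-f(x)-\nabla f(x)^T(x'-x)|\le K\|x'-x\|_\infty^2\qquad(x,x'\in X). \tag{2}
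$$

We need two preparatory lemmas. A zero of a vector field is *nondegenerate* if the Jacobian there is nonsingular, and a nondegenerate critical point is a nondegenerate zero of the gradient. The first lemma adapts Varchenko's chamber argument [18].

**Lemma 1.** *Let $F=g_p+\sum_{i<p}g_i/h_i$, where $g_i$ and $h_i\not\equiv0$ are affine functions on $\mathbb C^j$, $j\ge1$. Then $F$ has at most $\binom{2p-2}{j}$ nondegenerate critical points at which no $h_i$ vanishes.*

*Proof.* Suppose there are $N\ge1$ such points. The vector field

$$
\nabla g_p+\frac1t\sum_{i<p}\left(\frac{\nabla(h_i+tg_i)}{h_i+tg_i}-\frac{\nabla h_i}{h_i}\right)
$$

extends holomorphically to $t=0$, where it equals $\nabla F$. So it has at least $N$ nondegenerate zeros for small $t\ne0$. It is of the form

$$
a_0+\sum_{i=1}^{M}\frac{\lambda_i a_i}{a_i^Tx+b_i},\qquad M=2p-2. \tag{3}
$$

The Jacobian of (3) has rank at most $M$, so $M\ge j$.

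Consider the complex parameters $(a,b,\lambda)$ for which (3) has at least $N$ nondegenerate zeros. They form a constructible set, which has nonempty Euclidean interior by the implicit function theorem. This set therefore contains a nonempty Zariski open set. We may thus take the parameters real, with all $\lambda_i>0$, with any $j$ of $a_0,\dots,a_M$ independent, and with no $j+1$ of the hyperplanes $a_i^Tx+b_i=0$ meeting.

Let $x$ be a zero of (3) and put $v=\operatorname{Im}x$. Multiplying (3) by $v^T$ and taking imaginary parts gives $\sum_i\lambda_i(a_i^Tv)^2/|a_i^Tx+b_i|^2=0$. Hence $v=0$. It follows that $x$ is the unique maximizer, on its chamber of the real arrangement, of the strictly concave function $a_0^Tx+\sum_i\lambda_i\log|a_i^Tx+b_i|$.

On this chamber $a_0^Tx$ is bounded above. Otherwise it would increase along a recession direction, along which none of the logarithms decreases. So $a_0^Tx$ attains its maximum over the closed chamber at a vertex. By general position, each of the $\binom Mj$ vertices is the maximizer for exactly one adjacent chamber. Thus $N\le\binom Mj$. □

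The second lemma converts a count of critical points into a gradient inequality. Reading Łojasiewicz exponents from polar curves and the normalized blow-up goes back to Teissier [19], and bounding the resulting multiplicities by a degree is the method of Ein and Lazarsfeld [20].

**Lemma 2.** *Let $F$ be a regular function on a nonempty Zariski open set $\Omega\subseteq\mathbb C^n$, and let $N\ge1$ be an integer. Suppose that, for every affine subspace $\Lambda$ of positive dimension and every linear function $l$, the restriction of $F-l$ to $\Lambda\cap\Omega$ has at most $N$ nondegenerate critical points. Then, near each $x^0\in\Omega$,*

$$
|F(x)-F(x^0)|^N\le C\|\nabla F(x)\|^{N+1}.
$$

*Proof.* Assume that $F$ is nonconstant, and let $\Sigma$ be its critical set. Let $W$ be the normalization of the closure in $\Omega\times\mathbb P^{n-1}$ of the graph of $x\mapsto[\nabla F(x)]$. The projection $\pi:W\to\Omega$ is proper and surjective, and it is an isomorphism over $\Omega\setminus\Sigma$. Over each standard chart of $\mathbb P^{n-1}$ we have

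$$
\nabla F\circ\pi=u\,a, \tag{4}
$$

where $u$ is a regular function and $a$ is a regular vector function with one coordinate identically $1$. There, $\pi^{-1}(\Sigma)=\{u=0\}$. The map $(\pi,[a])$ is finite.

Let $E$ be an irreducible component of $\{u=0\}$, and let $r$ be the order of $u$ along $E$. We claim that $r\le N$.

Take a general point $\zeta\in E$. Since $W$ is normal, both $W$ and $E$ are smooth at $\zeta$, and $u=s^r$ for a local holomorphic coordinate $s$ defining $E$. Moreover, $(\pi,a)|_E$ is an immersion at $\zeta$. Let $V$ and $V'$ be the image and kernel of $d(\pi|_E)_\zeta$, of dimensions $j$ and $n-1-j$. The map $da$ is injective on $V'$. Because one coordinate of $a$ is constantly $1$, the sum

$$
B=\mathbb C\,a(\zeta)+da(V')
$$

is direct and has dimension $n-j$.

Choose a subspace $\Lambda_0$ of dimension $n-j$ complementary both to $V$ and to the annihilator of $B$. Let $P:\mathbb C^n\to\mathbb C^j$ be linear with kernel $\Lambda_0$. Choose a basis $v_1,\dots,v_{n-j}$ of $\Lambda_0$ with $a(\zeta)^Tv_1=1$ and $a(\zeta)^Tv_i=0$ for $i\ge2$. Put $\omega=a^Tv_1$ and $\beta_i=a^Tv_i/\omega$ for $i\ge2$.

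The $n$ functions $(s,P\pi,\beta)$ are local coordinates at $\zeta$. Indeed, let $\xi$ be a tangent vector killed by their differentials. Then $\xi$ is tangent to $E$ and $d\pi(\xi)\in V\cap\Lambda_0=\{0\}$, so $\xi\in V'$. The vector $da(\xi)-d\omega(\xi)a(\zeta)$ lies in $B$ and annihilates $\Lambda_0$, so it is zero. Hence $da(\xi)=0$ and $\xi=0$.

Let $\Lambda=\pi(\zeta)+\Lambda_0$. Where $s\neq0$, the functions $(s,\beta)$ serve through $\pi$ as coordinates on an open subset of $\Lambda$. In these coordinates the derivatives of $F$ along $v_1,\dots,v_{n-j}$ form the vector $s^r\omega\cdot(1,\beta)$. For small $t\ne0$, the equation

$$
s^r\omega\cdot(1,\beta)=(t,0)
$$

has $r$ distinct nonsingular solutions, with $\beta=0$ and $s\ne0$. They are nondegenerate critical points of $F(x)-t\,a(\zeta)^Tx$ on $\Lambda$. This proves the claim.

By (4), $d(F\circ\pi)=u\,a^Td\pi$. Thus $F\circ\pi$ is constant on $E$, and its derivative with respect to $s$ is divisible by $s^r$. If $E$ meets $\pi^{-1}(x^0)$, then $F\circ\pi-F(x^0)$ vanishes along $E$ to order at least $r+1$. Therefore

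$$
\bigl(F\circ\pi-F(x^0)\bigr)^N/u^{N+1}
$$

has order at least $N-r\ge0$ along every such $E$. By normality it is regular, and hence locally bounded, at each point of $\pi^{-1}(x^0)$ in the chart. Since $|u|\le\|\nabla F\circ\pi\|$ and $\pi$ is proper, the lemma follows. □

For $x\in X$, let $\nabla_Xf(x)$ be the orthogonal projection of $\nabla f(x)$ onto the direction space of the smallest face of $X$ containing $x$.

**Theorem 1.** *Let $\theta$ be given by (1). There are $c,C,\eta>0$ such that:*

*(i) $\|\nabla_Xf(x)\|\ge c\,e(x)^{1-1/\theta}$ for all $x\in X$ with $e(x)\le\eta$;*

*(ii) $\operatorname{dist}(x,X^*)\le C\,e(x)^{1/\theta}$ for all $x\in X$.*

*Proof.* Let $F$ be a sum of $p$ linear fractions in at most $n$ variables, none of whose denominators vanishes at $x^0$. We first show that, near $x^0$,

$$
\|\nabla F\|\ge c\,|F-F(x^0)|^{1-1/\theta}. \tag{5}
$$

Suppose $p\ge3$. After translating and scaling, $x^0=0$ and $h_p=1+a^Tx$. The Charnes–Cooper substitution $x=\xi/(1-a^T\xi)$ is a local diffeomorphism and puts $F$ in the form of Lemma 1. That form is preserved by restriction to an affine subspace and by subtraction of a linear function. Since $\binom{2p-2}{j}\le\binom{2p-2}{\kappa}$ for $j\le n$, Lemma 2 applies with $N=\theta-1$ and gives (5).

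Suppose $p\le2$. Then $Q=(F-F(x^0))\prod_ih_i$ is a polynomial of degree at most two, so Lemma 2 applies to $Q$ with $N=1$. It gives

$$
|F-F(x^0)|^{1/2}\le C\bigl(\|\nabla F\|+|F-F(x^0)|\bigr).
$$

Near $x^0$ the last term can be absorbed on the left, which proves (5).

(i) Fix a face $S$ of $X$ and let $H=T(\operatorname{aff}S)$. Apply (5) to $\varphi|_H$ at every point of $T(S)$ where $\varphi=f^*$. By compactness of $T(S)$, there are $c_S,\eta_S>0$ such that $\|\nabla(\varphi|_H)\|\ge c_S(\varphi-f^*)^{1-1/\theta}$ at all points of $T(S)$ with $\varphi\le f^*+\eta_S$. If $S$ contains no optimal point, we choose $\eta_S$ so that this statement is vacuous. The affine map $T:\operatorname{aff}S\to H$ is onto, so

$$
\|\nabla_Xf(x)\|\ge c\,\|\nabla(\varphi|_H)(T(x))\|
$$

on the relative interior of $S$. There are finitely many faces, and (i) follows.

(ii) We use Ekeland's penalization argument [21]. Let $e(x)\le\eta$, let $c$ be the constant in (i), and let $\hat x$ minimize $e(\cdot)^{1/\theta}+\frac c{2\theta}\|\cdot-x\|$ over $X$. Then $e(\hat x)\le\eta$. If $e(\hat x)>0$, a unit-speed move along $-\nabla_Xf(\hat x)$ is feasible and decreases the first term at rate at least $c/\theta$. This contradicts minimality. Hence $\hat x\in X^*$ and $\|\hat x-x\|\le(2\theta/c)e(x)^{1/\theta}$.

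For $e(x)>\eta$ it suffices that $\operatorname{dist}(\cdot,X^*)$ be bounded on $X$. This holds because $X$ is the sum of a polytope and its recession cone, and $T$ is constant along recession directions. □

## 3. Branch-and-Bound Algorithm

The bounding, branching, and pruning operations are those of [1]. We add a descent step and a rule for restarting it.

### 3.1. Bounding

Let $[\underline y_i,\overline y_i]=g_i(X)$ and $R^0=\prod_ih_i(X)$. Consider a rectangle $R=\prod_i[\underline z_i,\overline z_i]\subseteq R^0$. Dropping the index $i$ and writing $\hat z=\sqrt{\underline z\,\overline z}$, the two estimators of [1] are

$$
\phi^1=\frac{y-\underline y}{\overline z}+\underline y\left(\frac2{\hat z}-\frac z{\hat z^2}\right),\qquad
\phi^2=\frac{\overline y-y}{\overline z}+\frac{2y}{\hat z}-\frac{\overline yz}{\hat z^2}.
$$

Expansion gives

$$
\begin{aligned}
\frac yz-\phi^1&=\frac{(y-\underline y)(\overline z-z)}{z\overline z}+\underline y\,\frac{(z-\hat z)^2}{z\hat z^2},\\
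\frac yz-\phi^2&=\frac{(\overline y-y)(z-\underline z)}{\hat z^2}+y\,\frac{(z-\hat z)^2}{z\hat z^2}.
\end{aligned} \tag{6}
$$

Let $f_R(x)=\sum_i\max\{\phi_i^1,\phi_i^2\}$, evaluated at $(y,z)=T(x)$. Let $\Delta(R)$ be the length of a longest edge of $R$. By (6),

$$
0\le f(x)-f_R(x)\le C\Delta(R)\qquad(x\in X,\ h(x)\in R). \tag{7}
$$

Minimizing $f_R$ over $\{x\in X:h(x)\in R\}$ is a linear program. We denote its value by $L(R)$ and a solution by $x(R)$, with $L(R)=+\infty$ if it is infeasible.

### 3.2. Branching

A rectangle is bisected across a longest edge. If $\Delta(R^0)=0$, the first relaxation is exact, so we assume $\Delta(R^0)>0$.

**Lemma 3.** *Among any $t$ distinct rectangles obtained from $R^0$ by this rule, one satisfies $\Delta(R)\le4\Delta(R^0)t^{-1/p}$.*

*Proof.* Let $\delta$ be the smallest of the $t$ values $\Delta(R)$. An edge is halved only when it is longest. So every edge of these rectangles is either an edge of $R^0$ or a dyadic subinterval of one, of length at least $\delta/2$. There are at most $4\Delta(R^0)/\delta$ such intervals in each coordinate. Hence $t\le(4\Delta(R^0)/\delta)^p$. □

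### 3.3. Pruning and Descent

A rectangle is pruned if $L(R)\ge U-\varepsilon$, where $U$ is the best objective value found.

Given $u\in X$ and a radius $\rho>0$, the descent step computes a solution $v$ of the linear program

$$
\min\{\nabla f(u)^Tv:\ v\in X,\ \|v-u\|_\infty\le\rho\}. \tag{8}
$$

The step *succeeds* if $f(v)\le f(u)-\rho^2$ and *fails* otherwise. As in trust-region methods, success doubles the radius and failure halves it. Starting from $1$, the radius never exceeds $\bar\rho=\max\{1,2(\sup_Xe)^{1/2}\}$. Put $\alpha=1-1/\theta\ge1/2$.

**Lemma 4.** *There is $c_1>0$ such that, if $e(u)\le\eta$, $\rho\le\bar\rho$, and the step fails, then $\rho\ge c_1e(u)^\alpha$.*

*Proof.* Failure and (2) give $\nabla f(u)^T(v-u)>-(K+1)\rho^2$. Put $M=2K+1$. By the optimality of $v$ and (2),

$$
f(x)\ge f(u)-M\rho^2\qquad(x\in X,\ \|x-u\|\le\rho).
$$

Let $\hat x$ minimize $f(x)+2M\rho\|x-u\|$ over this set. Then $e(\hat x)\le e(u)$ and $\|\hat x-u\|\le\rho/2$. The ball constraint is inactive at $\hat x$, so $\|\nabla_Xf(\hat x)\|\le2M\rho$. Theorem 1(i) gives $e(\hat x)\le C\rho^{1/\alpha}$. Since $1/\alpha\le2$ and $\rho\le\bar\rho$, we obtain $e(u)\le e(\hat x)+M\rho^2\le C\rho^{1/\alpha}$. □

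### 3.4. Output-Space Branch-and-Bound Algorithm

At the start of iteration $k$, the incumbent $\bar x^k$ is the best point among $w^1,\dots,w^k$ and the relaxation solutions computed so far. We put $U^k=f(\bar x^k)$.

**Step 0 (initialization).** Choose $\varepsilon\ge0$ and $w^1\in X$. Solve the relaxation on $R^0$. Set $\Xi=\{R^0\}$, $\rho_1=1$, and $k=1$.

**Step 1 (pruning and termination).** Delete from $\Xi$ every $R$ with $L(R)\ge U^k-\varepsilon$. If $\Xi=\varnothing$, stop and return $\bar x^k$.

**Step 2 (branching and bounding).** Select $R^k\in\Xi$ with the smallest lower bound, and put $x^k=x(R^k)$. Replace $R^k$ by its two halves and solve their relaxations.

**Step 3 (restart).** If $f(x^k)<f(w^k)-1/k$, put $u^k=x^k$. Otherwise put $u^k=w^k$.

**Step 4 (descent).** Solve (8) with $(u,\rho)=(u^k,\rho_k)$. On success put $w^{k+1}=v$ and $\rho_{k+1}=2\rho_k$. On failure put $w^{k+1}=u^k$ and $\rho_{k+1}=\rho_k/2$. Increase $k$ and go to Step 1.

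Without the points $w^k$ and their updates in Steps 3 and 4, this is the algorithm of [1]. That paper uses one symbol for both $x^k$ and $\bar x^k$; we treat both sequences.

### 3.5. Convergence of the Algorithm

**Theorem 2.** *Let $\varepsilon=0$. If the algorithm stops, it returns a global solution of (LFP). Otherwise the following hold, with constants $C$, $k_1$, and $\gamma\in(0,1)$ that depend on the instance but not on $w^1$.*

*(i) With or without Steps 3 and 4, we have $\Delta(R^k)\to0$ and*

$$
\operatorname{dist}(x^k,X^*)\le C\Delta(R^k)^{1/\theta},\qquad \operatorname{dist}(\bar x^k,X^*)\le Ck^{-1/(p\theta)}.
$$

*(ii) The whole sequence $\{w^k\}$ converges to a point $w^*\in X^*$. If $p\ge3$, then for $k\ge k_1$,*

$$
f(w^k)-f^*\le Ck^{-\theta/(\theta-2)},\qquad\|w^k-w^*\|\le Ck^{-1/(\theta-2)}.
$$

*If $p\le2$, both quantities are at most $C\gamma^k$ for $k\ge k_1$.*

*Proof.* Fix $x^*\in X^*$. After Step 1, the point $h(x^*)$ lies in a rectangle $R$ that is either in $\Xi$ or has been pruned, and $L(R)\le f^*$. If $R$ has been pruned, then $U^k\le f^*$. This proves the assertion about stopping. If the algorithm continues, then either $L(R^k)\le L(R)\le f^*$ or $L(R^k)<U^k\le f^*$. Hence (7) gives

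$$
e(x^k)\le C\Delta(R^k),\qquad L(R^k)\ge f^*-C\Delta(R^k). \tag{9}
$$

(i) The selected rectangles are distinct. By Lemma 3, $\Delta(R^k)\to0$ and $\min_{j\le k}\Delta(R^j)\le Ck^{-1/p}$. Since $f(\bar x^k)\le f(x^j)$ for $j\le k$, both estimates follow from (9) and Theorem 1(ii).

(ii) Put $e_k=e(w^k)$. This sequence is nonincreasing, and Step 3 gives $e_{j+1}\le e(x^j)+1/j$. Applying Lemma 3 to the iterations $k/2\le j\le k$ yields

$$
e_{k+1}\le Ck^{-1/p}+2/k.
$$

So $e_k\le\eta$ for all $k\ge k_0$, where $k_0$ depends only on the instance.

Let $c_2=\min\{1/2,\ c_1/2,\ 2^{-k_0}\eta^{-\alpha}\}$. We claim that

$$
\rho_k\ge c_2e_k^\alpha\qquad(k\ge k_0). \tag{10}
$$

It holds at $k_0$ because $\rho_{k_0}\ge2^{-k_0}$, and a success preserves it. After a failure, Lemma 4 gives $\rho_{k+1}\ge(c_1/2)e(u^k)^\alpha=(c_1/2)e_{k+1}^\alpha$. This proves (10). Consequently, every success at an iteration $k\ge k_0$ satisfies

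$$
e_k-e_{k+1}\ge\rho_k^2\ge c_2^2e_k^{2\alpha}. \tag{11}
$$

We now bound $e_k$, assuming $e_k>0$. Consider the $t=k-k_0$ iterations $k_0,\dots,k-1$. If fewer than $t/3$ succeed, then $\rho_k\le\bar\rho\,2^{-t/3}$, and (10) gives $e_k\le C2^{-t/3}$.

Suppose that at least $t/3$ succeed. If $\theta=2$, then (11) gives $e_k\le\eta(1-c_2^2)^{t/3}$. If $\theta>2$, put $\beta=2\alpha-1=1-2/\theta$. At each success $j$, convexity and (11) give

$$
e_{j+1}^{-\beta}-e_j^{-\beta}\ge\beta e_j^{-2\alpha}(e_j-e_{j+1})\ge\beta c_2^2.
$$

Hence $e_k\le(\beta c_2^2t/3)^{-1/\beta}$. This proves the stated bounds on the objective error.

In particular, $e_k\le1/k$ for all $k\ge k_1$, with a suitable $k_1\ge k_0$. A restart requires $e_k>1/k$, so none occurs from iteration $k_1$ on. We can now sum the step lengths in the manner of [15, 16]. For $k\ge k_1$, a failure leaves $w^k$ unchanged. At a success, (10), (11), and the concavity of $t\mapsto t^{1/\theta}$ give

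$$
\|w^{k+1}-w^k\|\le\sqrt n\,\rho_k\le\sqrt n\,\frac{e_k-e_{k+1}}{c_2e_k^\alpha}\le\frac{\sqrt n\,\theta}{c_2}\left(e_k^{1/\theta}-e_{k+1}^{1/\theta}\right).
$$

Thus $w^k$ converges to some $w^*\in X$, and $\|w^k-w^*\|\le Ce_k^{1/\theta}$ for $k\ge k_1$. Since $e_k\to0$, we have $w^*\in X^*$. □

*Remark 1.* For $p\ge3$, a point with objective error at most $\delta$ is reached after $O(\delta^{-(1-2/\theta)})$ linear programs. The exponent is below $1$ for every $p$.

*Remark 2.* Part (ii) uses the branching process only to obtain $e_k\to0$. Steps 3 and 4 can therefore be attached to any method producing feasible points with $\liminf f(x^k)=f^*$. The same rates follow, with constants that also depend on that sequence.

## 4. Worst-Case Problems

For polynomials, large exponents come from chains such as $\sum_j(x_{j+1}-x_j^d)^2+x_n^{2d}$; see [11]. To imitate such a chain we need a sum of linear fractions that is nonnegative and vanishes exactly on a suitable curve. The next two lemmas construct such sums.

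**Lemma 5.** *The sum of five linear fractions*

$$
G(s,t)=\frac1{1-2s+3t}+\frac{3(1+t)}{1+2s}+\frac{3(1+2s)}{1+t}+9(1-2s+3t)-\frac{8(2+3t)}{1+s}
$$

*satisfies*

$$
G(s,t)=\frac{6(2+3t)\bigl((1+3s)t-2s^2\bigr)^2}{(1+s)(1+t)(1+2s)(1-2s+3t)}. \tag{12}
$$

*Proof.* Put $a=3(1+t)$, $b=1$, $z=2(1+s)$, $u=a-z$, and $v=z-b$. Then $u+v=a-b$ and $ab-3uv=6(2s^2-(1+3s)t)$. The right side of (12) equals

$$
\frac{a-b}{z}\left(\frac{ab}{uv}-6+\frac{9uv}{ab}\right).
$$

Moreover,

$$
\frac{(a-b)ab}{zuv}=\frac bu+\frac av-\frac{a-b}z,\qquad
\frac{(a-b)uv}{zab}=\frac ub+\frac va-\frac{a-b}z.
$$

Substitution gives $b/u+a/v+9u/b+9v/a-16(a-b)/z$, which is $G$. □

**Lemma 6.** *For each integer $d\ge2$ there are a rational function $\tau_d$ and a sum $G_d(s,r,t)$ of at most $13d$ real linear fractions, with denominators nonzero at the origin, such that near the origin*

$$
|\tau_d(s)|\asymp|s|^d,\qquad G_d(s,r,t)\asymp(r-s^2)^2+(t-\tau_d(s))^2.
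$$

*One of the denominators is $1+s$.*

*Proof.* Let $D(s)=\prod_{i=1}^d(1+is)$, with zero set $\mathcal A$. For small $\lambda>0$, the polynomial $D(s)+\lambda s^d$ has a set $\mathcal B$ of $d$ simple real zeros, disjoint from $\mathcal A\cup\{0\}$. Put

$$
\mu(s)=1+\frac{\lambda s^d}{D(s)},\qquad\tau_d=\frac1\mu-1,\qquad E=r-s^2.
$$

Then $|\tau_d(s)|\asymp|s|^d$.

For $a\in\mathcal A$ and $b\in\mathcal A\cup\mathcal B$, the function $Q_{ab}=(s-a)(s-b)+E$ is affine in $(s,r)$ and nonzero at the origin. It satisfies

$$
\frac1{s-a}-\frac{s-b}{Q_{ab}}=\frac{E}{(s-a)^2(s-b)}+O(E^2). \tag{13}
$$

Let $\mathcal V$ be the space of real rational functions that are $O(s^{-3})$ at infinity and whose only poles are of order at most three on $\mathcal A$ and at most one on $\mathcal B$. Its dimension is $4d-2$. We claim that it is spanned by the functions $\psi_{ab}=(s-a)^{-2}(s-b)^{-1}$.

Triple poles can be removed using $\psi_{aa}$, and double poles using $\psi_{ab}$ with $b\in\mathcal B$. What remains has simple poles and is $O(s^{-3})$. For a fixed $a\in\mathcal A$, it is therefore a combination of functions $1/((s-a)(s-b)(s-b'))$ with $a,b,b'$ distinct. Each of these is a combination of $\psi_{ab}$ and $\psi_{ab'}$, which proves the claim. By (13), for every $\psi\in\mathcal V$ some sum of at most $8d-4$ linear fractions equals $\psi(s)E+O(E^2)$.

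Now expand

$$
\mu^2=m_0+\sum_{a\in\mathcal A}\left(\frac{m_a}{(s-a)^2}+\frac{m_a'}{s-a}\right),\qquad\text{and put}\quad\nu=\sum_{a\in\mathcal A}\frac{m_a}{(s-a)^4}.
$$

Replacing each $(s-a)^2$ in the expansion of $\mu^2$ by $Q_{aa}$ gives a function $M=\mu^2-\nu E+O(E^2)$. The product $(1+t)M$ is a sum of $2d+1$ linear fractions.

The function $1/\mu$ has simple zeros on $\mathcal A$, simple poles on $\mathcal B$, and a finite limit at infinity. Hence $\nu/\mu\in\mathcal V$. Let $J=(\nu/\mu)E+O(E^2)$ be the corresponding sum of fractions. Then

$$
\frac1{1+t}+(1+t)M-2\mu+J=\frac{\mu^2}{1+t}(t-\tau_d)^2-\nu\,(t-\tau_d)E+O(E^2). \tag{14}
$$

Finally, $G\bigl(s/(1-3s),\,2r/(1-3s)\bigr)$ is a sum of five linear fractions in $(s,r)$. By (12), it equals $E^2$ times an analytic function that is positive at the origin. Adding a sufficiently large multiple of it to (14) gives a function $G_d\asymp E^2+(t-\tau_d)^2$.

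The function $\mu$ is a sum of $d$ linear fractions, one of which has denominator $1+s$. The total number of fractions is at most $1+(2d+1)+d+(8d-4)+5\le13d$. □

**Problem 1.** For $q\ge1$,

$$
\min\ \sum_{j=1}^{q-1}G(x_j,x_{j+1})+\frac{x_q^2}{1+x_q}\quad\text{s.t.}\quad x\in[-1/6,1/6]^q.
$$

The last term equals $x_q-1+1/(1+x_q)$. The denominators are $1$, the $q$ functions $1+x_j$, and the $2(q-1)$ functions $1+2x_j$ and $1-2x_j+3x_{j+1}$. All are positive on the box. After terms with equal denominators are collected, there are $3q-1$ fractions.

**Problem 2.** For $q\ge1$ and even $d\ge2$, minimize

$$
\sum_{j=1}^{q-1}G_d(x_j,r_j,x_{j+1})+\frac{x_q^d}{D(x_q)}
$$

over a sufficiently small cube centered at the origin. There are $2q-1$ variables and at most $13dq$ fractions. Changing signs where necessary makes all denominators positive.

For $n\ge1$ and $p\ge2$, let $\ell$ be the largest of the numbers

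$$
2^q\quad(q\le n,\ 3q-1\le p)\qquad\text{and}\qquad d^q\quad(d\text{ even},\ 2q-1\le n,\ 13dq\le p), \tag{15}
$$

where $q$ and $d$ are positive integers.

**Theorem 3.** *For $n\ge1$ and $p\ge2$, there is an instance of (LFP) with $n$ variables, $p$ fractions, and a unique solution $x^*$, with the following properties.*

*(i) The bound in Theorem 1(ii) fails if $\theta$ is replaced by any positive number smaller than $\ell$.*

*(ii) With $\varepsilon=0$, the algorithm never stops, with or without Steps 3 and 4, and $\|x^k-x^*\|\ge c\,\Delta(R^k)^{1/\ell}$ for infinitely many $k$.*

*(iii) If $\varepsilon=0$ and $\ell>2$, then for every $k$ there is a starting point $w^1$ for which*

$$
f(w^k)-f^*\ge c\,k^{-\ell/(\ell-2)},\qquad\|w^k-x^*\|\ge c\,k^{-1/(\ell-2)}.
$$

*Moreover,*

$$
\max\left\{2^{\kappa/3},\left(\frac p{26\kappa}\right)^{\kappa/2}\right\}\le\ell\le\theta\le\left(\frac{6p}\kappa\right)^\kappa\le\ell^{26}. \tag{16}
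$$

*Proof.* Take whichever of Problems 1 and 2 attains (15). For Problem 1, put $d=2$ and $\tau(s)=2s^2/(1+3s)$, and omit the terms involving $r_j$ below. For Problem 2, put $\tau=\tau_d$. In both cases $\ell=d^q$.

Add fractions $0/1$ and variables fixed at zero to reach exactly $p$ and $n$. Number the fractions so that $h_1=1+x_1$. Add multiples of $h_i$ to $g_i$ so that all $g_i\ge0$ and $g_1$ is nonconstant on the box. This changes $f$ only by a constant. A translation gives $x\ge0$, but we keep the centered coordinates.

By Lemmas 5 and 6, the origin is optimal and

$$
e(x)\asymp x_q^d+\sum_{j<q}\left[(x_{j+1}-\tau(x_j))^2+(r_j-x_j^2)^2\right].
$$

Thus $|x_q|\le Ce^{1/d}$, $|x_j|^d\le C(|x_{j+1}|+e^{1/2})$, and $|r_j|\le x_j^2+Ce^{1/2}$. Since $e$ is bounded, downward induction on $j$ gives

$$
e(x)\ge c\|x\|^\ell. \tag{17}
$$

In particular, $x^*=0$ is the only solution. For small $s>0$, define a feasible point $\xi(s)$ by $x_1=s$, $x_{j+1}=\tau(x_j)$, and $r_j=x_j^2$. Then $\xi(s)\to0$ as $s\to0$, and

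$$
e(\xi(s))\le C_1s^\ell. \tag{18}
$$

(i) This follows from (18) and $\|\xi(s)\|\ge s$.

(ii) A rectangle $R\in\Xi$ with $L(R)<f^*$ is never pruned, so the algorithm cannot stop while $R$ is in $\Xi$. In an infinite run, (9) gives $L(R^k)>L(R)$ for all large $k$. Hence every such rectangle is eventually selected.

Fix a large constant $B$ and let $\sigma>0$ be small. Since $\ell\ge2$, the first edge of $R^0$ has a dyadic subinterval

$$
I\subseteq[1+\sigma/2,\,1+\sigma],\qquad B\sigma^\ell\le|I|<2B\sigma^\ell.
$$

Let $1+s$ be its midpoint. The function $g_1$ is nonconstant and $0$ is the center of the box, so $g_1(\xi(s))$ is bounded away from both $\underline y_1$ and $\overline y_1$.

Suppose that $R$ contains $h(\xi(s))$ and that its first edge contains $I$. Then both expressions in (6), for $i=1$, are at least $c|I|$ at $\xi(s)$. Therefore

$$
L(R)\le f_R(\xi(s))\le f^*+C_1\sigma^\ell-cB\sigma^\ell<f^*,
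$$

provided $B>C_1/c$.

Start from $R^0$ and repeatedly pass to a half containing $h(\xi(s))$, until the first edge equals $I$. All these rectangles are generated and selected. Let $R^k$ be the last one. Its first edge has just been halved, so $\Delta(R^k)\le2|I|<4B\sigma^\ell$. Also $h_1(x^k)\in I$, so

$$
\|x^k\|\ge\sigma/2\ge c\,\Delta(R^k)^{1/\ell}.
$$

Letting $\sigma\to0$ gives infinitely many such iterations.

(iii) Choose $s_0\le1$ so small that (18) holds for $s\le s_0$ and $C_1s_0^{\ell-2}\le1/4$. Given $k$, put $s=s_0k^{-1/(\ell-2)}$ and $w^1=\xi(s)$. Then

$$
e(w^1)\le\frac{s^2}{4k}<\frac1k,
$$

so there is no restart in the first $k$ iterations. The successful radii in these iterations satisfy $\sum_j\rho_j^2\le s^2/(4k)$. By the Cauchy–Schwarz inequality, $\sum_j\rho_j\le s/2$. The first coordinate of $w^k$ is therefore at least $s/2$. Together with (17), this proves both estimates.

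It remains to prove (16). Taking $q=\min\{n,\lfloor(p+1)/3\rfloor\}$ in (15) gives $\ell\ge2^{\kappa/3}$. If $p\ge26\kappa$, taking $q=\lceil\kappa/2\rceil$ and $d=2\lfloor p/(26\kappa)\rfloor$ gives $\ell\ge(p/(26\kappa))^{\kappa/2}$. If $p<26\kappa$, that bound is trivial. Part (i) and Theorem 1 give $\ell\le\theta$. Finally,

$$
\theta\le\binom{2p}{\kappa}\le\left(\frac{6p}\kappa\right)^\kappa=156^\kappa\left(\frac p{26\kappa}\right)^\kappa\le2^{8\kappa}\ell^2\le\ell^{26}.\qquad\square
$$

The effect is already visible for small $p$. In Problem 1, the point $\xi(1/6)$ is feasible and has coordinates $1/m_j$, where $m_1=6$ and $m_{j+1}=m_j(m_j+3)/2$. Its distance from the unique solution is at least $1/6$, while its objective error is exactly $1/(m_q(m_q+1))$. Table 1 lists these values.

**Table 1:** Objective error in Problem 1 at a point at distance at least $1/6$ from the solution.

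| Variables $q$ | Fractions $p$ | $m_q$ | Objective error |
|---|---|---|---|
| 2 | 5 | 27 | $1.3\times10^{-3}$ |
| 3 | 8 | 405 | $6.1\times10^{-6}$ |
| 4 | 11 | 82620 | $1.5\times10^{-10}$ |
| 5 | 14 | 3413156130 | $8.6\times10^{-20}$ |

## 5. Concluding Remarks

Theorem 2 replaces the optimality of accumulation points in [1] by explicit rates. At the cost of one more linear program per iteration, it also gives convergence of a whole sequence to a global solution. By (16), the exponent relating objective error to distance is $(2p/\kappa)^{\Theta(\kappa)}$ in the worst case. When $p\ll n$, it is thus bounded independently of the numbers of variables and constraints, but it is necessarily exponential in $p$. The error bound and its lower bound concern the problem itself, so they apply to every method that stops on an objective tolerance.

For $p=2$ the exponent is exactly $2$. For larger $p$ we have not determined its exact value. When $n\ge p-1$, the base of its exponential growth lies between $2^{1/3}$ and $4$. For fixed $n$, its order in $p$ lies between $p^{\lceil n/2\rceil}$ and $p^n$.
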